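# Anytime-valid Permutation Tests for Program Evaluation, and the Price of Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation test that is repeated after every observation does not, in general, control size. Real-time tests of exchangeability therefore usually reduce the data to ranks and apply Ville's inequality. We show that a permutation test *can* be repeated forever, without correction, if its statistic records whether a pre-specified monitoring rule has raised an alarm so far. The rule may use raw outcomes, refit a synthetic control in every period, and select the treatment date. Every sequential test that is valid for all finite exchangeable sequences arises in this way. If the rule's false alarm probability is below $\alpha$ under one i.i.d. law, the test keeps all of the rule's eventual power against alternatives that are absolutely continuous with respect to that law.

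We then determine the worst-case cost of relying on Ville's inequality. A randomized test martingale in a coarsened filtration can always keep a fraction $1/(2-\alpha)$ of the power of a level $\alpha$ test at every horizon. An example with a transient treatment effect shows that this constant is sharp. Finally, for a fixed number of controls, we give a real-time synthetic control test without a training period. It is valid in finite samples under exchangeability, and asymptotically valid under stationary weak dependence.

## 1 Introduction

Data $Z_1,Z_2,\dots$ arrive one period at a time, and a program starts after period $T_0$. An observation may be a single outcome or a whole cross-section of a panel. Writing $Z^t=(Z_1,\dots,Z_t)$, we express the absence of a treatment effect as

$$H_0:\ Z^T \text{ is exchangeable},$$

where the final period $T\le\infty$ is unknown to the analyst. We want a $p$-value $\mathfrak p_t$ that may be inspected in every period:

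$$\mathbb P^{H_0}\big(\mathfrak p_t\le\alpha\text{ for some finite } t\le T\big)\le\alpha,\qquad\text{for all }\alpha\in(0,1).\tag{1}$$

For a known finite $T$, the permutation test solves the problem for any statistic. One shuffles the periods, repeats the analysis, and counts how often the result is at least as extreme. Chernozhukov et al. (2021) and Abadie and Zhao (2021) use this for synthetic control.

The obvious sequential version fails. In the simulations of van Meer and Koning (2025), repeating a 5% permutation test in each period gives false rejection rates of up to 20%. They obtain (1) by another route: they freeze the synthetic control weights on a training sample, convert the treatment estimates to sequential ranks, and build a test martingale from those ranks. Some reduction is unavoidable on this route, because the full data filtration carries no useful test martingale for exchangeability (Vovk, 2021; Ramdas et al., 2022).

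This raises two questions. Is there a real-time counterpart of the permutation test that accepts any analysis and discards no data? And is anything lost by "forgetting" part of the data to obtain a martingale, if one may forget in the best possible way?

### 1.1 Contribution

We answer both questions.

**A permutation test that can be repeated.** Fix any rule for raising an alarm, which we call a *monitor*. It need not control size. After an alarm, shuffle the periods observed so far and replay the monitor from the start. Let $\mathfrak p_t$ be the fraction of shuffles that also produce an alarm by the present time $t$. Theorem 1 shows that this *replay $p$-value* satisfies (1). Theorem 2 shows that the construction yields every sequential test that is valid for all finite exchangeable sequences.

**Power.** A replay test can only withhold or delay an alarm. Suppose that the monitor's false alarm probability is below $\alpha$ under one i.i.d. law. Theorem 3 shows that no eventual power is lost against alternatives that are absolutely continuous with respect to that law, however small $T_0$ is. For monitors that are asymptotically based on contrasts, Theorem 4 shows that no asymptotic power is lost at a given horizon against contiguous alternatives. Theorem 6 gives a synthetic control test, for a fixed number of controls, that is also asymptotically valid under stationary weak dependence.

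**The price of forgetting.** Theorem 5 compares sequential tests with those obtained from Ville's inequality and a single test martingale, in any filtration and with any randomization. Such a martingale can always keep a fraction $1/(2-\alpha)$ of the power at each horizon, and no larger fraction can be guaranteed. At the 5% level, there is a family of transient effects that a replay test detects by a deadline with probability one. Every martingale test has worst-case power below $0.52$ by the same deadline.

### 1.2 Example: a program triggered by outcomes

An agency tracks employment in several regions. It starts a program in the first region whose employment falls by a stated amount over four periods. In each later period it refits a synthetic control on all data, and raises an alarm if a $t$-statistic crosses a boundary.

The treated region and the treatment date both depend on past outcomes, and each refit changes all earlier residuals. The sequential ranks of these residuals need not be uniform under the null.

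If the program has no effect, however, the observed panel is the untreated panel. The whole procedure, including the choice of region and date, is then a monitor applied to that panel, and it can be rerun on shuffled periods. By Theorem 1, the resulting test is anytime-valid whenever the untreated cross-sections are exchangeable.

### 1.3 Related literature

Rank and conformal martingales go back to Vovk et al. (2003). Van Meer and Koning (2025) and Kuang and Xia (2026) adapt them to a fixed reference sample. Ding et al. (2026) sharpen their thresholds by simulation, for a finite horizon and a null law that can be sampled. Choe and Ramdas (2024) study how to carry evidence from a coarse filtration back to the full one.

General descriptions of sequential inference use one martingale per null distribution (Ramdas et al., 2020) or per orbit (Koning, 2023), followed by an infimum. Koning points out the difficulty that the orbit of the eventual data is not known during monitoring. A replay test needs only the orbit of the data already seen. Theorem 5 concerns a *single* martingale, so it is consistent with those descriptions. It goes beyond the impossibility results for the full filtration by covering all coarsenings and giving the exact loss.

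Permutations have been used sequentially before. Mehta et al. (1994) permute treatment labels within the stages of a trial, which is uninformative when every later observation is treated. Kirch (2008) justifies resampled monitoring boundaries asymptotically, and Chen et al. (2016) use permutations to set limits for a control chart. Nair and Janson (2023) test adaptively collected data at a fixed horizon. The tests of Fischer and Ramdas (2024) are sequential in the number of permutations drawn for a fixed data set.

Several of our ingredients are classical. Ordering outcomes by their stopping time is standard for a simple null (Siegmund, 1985). The necessity arguments in Theorem 2 use conditioning on orbits, as in Lehmann and Stein (1949). The proof of Theorem 1 stops backwards in time, as in Storey et al. (2004), and its inequality is a time reversal of a known property of the supermartingale of a random time (Azéma, 1972). To our knowledge, the resulting anytime-valid permutation test and the sharp comparison with test martingales are new.

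## 2 Background: monitors, tests and test martingales

Observations take values in a Borel space. A uniform random variable $U$, independent of the data, supplies any external randomization. The information at time $t$ is $\mathcal F_t=\sigma(U,Z^t)$. All levels lie in $(0,1)$.

**Definition 1.** A *monitor* is an $\mathcal F$-stopping time $\nu\in\{1,2,\dots,\infty\}$. A monitor $\rho$ is a *level $\alpha$ test* if $\mathbb P(\rho\le T)\le\alpha$ for every finite $T$ and every exchangeable law of $Z^T$.

With ties broken at random, the rank tests of van Meer and Koning (2025) are level $\alpha$ tests. They belong to the following class.

**Definition 2.** A *test martingale* is a non-negative $\mathcal F$-adapted process $W$ with $W_0\le1$ that, under every i.i.d. law, is a supermartingale in its own filtration. Its *Ville test* at level $\gamma$ rejects at $\inf\{t:W_t\ge1/\gamma\}$.

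A supermartingale in any filtration is also one in its own filtration, so Definition 2 covers all coarsenings at once. It also covers rank tests with arbitrary boundaries. Indeed, let $\mathcal G$ be generated by statistics whose joint law is the same under all nulls, and let $\rho$ be a $\mathcal G$-stopping time with $\mathbb P(\rho<\infty)\le\gamma$. Then $W_t=\mathbb P(\rho<\infty\mid\mathcal G_t)/\gamma$ is a test martingale that reaches $1/\gamma$ by time $\rho$.

## 3 Permutation-based anytime-valid tests for program evaluation

### 3.1 Replaying a monitor

Fix a monitor $\nu$. Let $\phi_t(z^t)$ be the probability, over $U$, that it raises an alarm by time $t$ on the data $z^t$. For a non-randomized monitor this is zero or one. Define the *replay probability*

$$a_t(z^t)=\frac1{t!}\sum_{\pi}\phi_t(z_{\pi(1)},\dots,z_{\pi(t)}),$$

where the sum runs over all permutations of $\{1,\dots,t\}$. We abbreviate $a_t=a_t(Z^t)$.

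**Definition 3.** The *replay $p$-value* is $\mathfrak p_t=a_t$ if $\nu\le t$, and $\mathfrak p_t=1$ otherwise. The *replay test* at level $\alpha$ rejects at

$$\rho=\inf\{t\ge\nu:\ a_t\le\alpha\}.$$

For a non-randomized monitor, $\mathfrak p_t$ is the ordinary permutation $p$-value of the statistic $I[\nu\le t]$. Our first result is that it needs no correction for repeated use. All proofs are in Appendix A.

**Theorem 1.** *For every monitor and every $T\le\infty$, the replay $p$-value satisfies (1) whenever $Z^T$ is exchangeable.*

To see why, consider the *last* time $L$ at which $a_t\le\alpha$. The test rejects exactly when the alarm comes no later than $L$. The analyst cannot know $L$ in real time. But the event $\{L=t\}$ does not depend on the order of the first $t$ observations, so a permutation test at time $L$ is valid.

For a general statistic this argument fails, because an early rejection leaves no trace in a later test. The alarm indicator remembers it.

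### 3.2 Completeness

The replay test confirms an alarm once the data pass a check that ignores their order. The next result shows that no such check can be more lenient, and that the construction misses no valid test.

**Theorem 2.**

*(a) Let $\nu$ be a monitor, and let $G_t$ be a measurable, permutation-invariant set of sequences of length $t$, for each $t$. The rule $\inf\{t\ge\nu:Z^t\in G_t\}$ is a level $\alpha$ test if and only if $a_t\le\alpha$ on $G_t$ for every $t$.*

*(b) A monitor is a level $\alpha$ test if and only if $a_t(z^t)\le\alpha$ for all $t$ and $z^t$. In particular, every level $\alpha$ test equals its own replay test.*

*(c) Suppose only that $\mathbb P(\nu<\infty)\le\alpha$ under every i.i.d. law, including discrete laws. For $\eta\in(0,1)$, the delayed monitor $\lceil\nu^2/\eta\rceil$ has replay probabilities at most $\alpha/(1-\eta/2)$.*

By part (c), even a test that is valid only for i.i.d. data has its eventual rejections reproduced by a replay test, at an arbitrarily small increase in level.

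### 3.3 Computation and multiple outcomes

Enumerating the permutations is unnecessary if we check only once, for example at the alarm.

**Proposition 1.** *At time $\nu$, run $B$ independent replays on random permutations of $Z^\nu$, and let $K$ be the number that raise an alarm. Put $\widehat p=(1+K)/(1+B)$, and put $\widehat p=1$ if the monitor raises no alarm on the observed data. Under $H_0$, $\mathbb P(\widehat p\le\alpha)\le\alpha$ for every $B$.*

This version costs $B$ extra runs of the monitor in total.

Shuffling entire periods preserves the dependence between outcomes. This gives a real-time counterpart of the single-step method of Westfall and Young (1993).

**Corollary 1.** *Suppose that $Z_t$ consists of finitely many series, and that the monitor $\nu_k$ uses only series $k$. Let $a_t$ be the replay probability of $\min_k\nu_k$. Flag series $k$ at the first $t\ge\nu_k$ with $a_t\le\alpha$. If the unaffected series are jointly exchangeable, the probability of ever flagging one of them is at most $\alpha$.*

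## 4 Choosing a monitor

Validity places no restriction on the monitor, so it can be designed under a working model. This section shows that when the working model is right, the protection from Theorem 1 is free in two senses.

### 4.1 A fixed pre-treatment sample

Write $P^\infty$ for the law of an i.i.d. sequence with marginal $P$.

**Theorem 3.** *Let $\nu$ be any monitor, and let the law $\mathbb Q$ of the data be absolutely continuous with respect to $P^\infty$. Then*

$$a_t\to P^\infty(\nu<\infty)\qquad\mathbb Q\text{-almost surely}.$$

*If this limit is strictly below $\alpha$, then $\mathbb Q$-almost surely the replay test rejects if and only if the monitor raises an alarm. In particular, $\mathbb Q(\rho<\infty)=\mathbb Q(\nu<\infty)$.*

Suppose, for example, that the observations are independent, with law $F$ before treatment and $P$ afterwards, and that $F$ and $P$ are equivalent. Then $\mathbb Q$ is equivalent to $P^\infty$. No valid test has power one here, so a longer wait does not make up for a wasteful design.

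Theorem 3 says that the replay step wastes nothing in this setting. The monitor needs to be calibrated only under the single law $P$. A test derived for Gaussian panels, at any level below $\alpha$, thus becomes distribution-free and keeps its full eventual power against a constant effect in the Gaussian model.

### 4.2 Finite horizons

Theorem 3 allows a delay between alarm and rejection. We now give a condition under which no asymptotic power is lost by a given horizon.

Consider monitors $\nu_n$ and horizons $T_n\to\infty$. For a function $\psi$ with values in $\mathbb R^d$ and finite second moment under $P$, define the contrast process

$$\mathbb B_n(u)=T_n^{-1/2}\sum_{t\le uT_n}\big(\psi(Z_t)-\bar\psi\big),\qquad u\in[0,1],$$

where $\bar\psi$ is the average over $t\le T_n$. Under $P^\infty$ it converges to a Brownian bridge $\mathbb B$.

**Theorem 4.** *Suppose that, under $P^\infty$,*

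$$I[\nu_n\le T_n]-h(\mathbb B_n)\to0\quad\text{in probability},$$

*where $h$ is measurable, takes values in $[0,1]$, and is continuous in the supremum norm at almost every path of $\mathbb B$. Suppose also that $\mathbb E\,h(\mathbb B)<\alpha$. Then the replay tests $\rho_n$ satisfy*

$$\mathbb Q_n(\rho_n\le T_n)-\mathbb Q_n(\nu_n\le T_n)\to0$$

*for every sequence $\mathbb Q_n$ of laws of $Z^{T_n}$ that is contiguous to $P^{T_n}$.*

The analyst need not know $\psi$ or $h$, and both may depend on $P$. The monitor may therefore contain estimated critical values or a refitted machine-learning counterfactual, provided that their estimation error is negligible in the stated sense. Theorem 4 is a sequential counterpart of the result of Hoeffding (1952), and uses his two-permutation argument.

## 5 The price of forgetting

Could a better coarsening than the ranks reproduce all these tests through Ville's inequality? The answer is determined by

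$$r(\alpha,\gamma)=\frac{\gamma}{\gamma+\alpha(1-\gamma)},\qquad\text{so that}\qquad r(\alpha,\alpha)=\frac1{2-\alpha}.$$

For the upper bound we use a one-period effect that occurs at an unknown time $j>T_0$:

$$\mathbb Q_j:\quad Z_t=\varepsilon_t+I[t=j],\qquad\varepsilon_t\overset{\text{i.i.d.}}{\sim}\mathrm{Unif}(0,1).$$

**Theorem 5.** *Let $\alpha,\gamma\in(0,1)$.*

*(a) For every level $\alpha$ test $\rho$, there is a randomized test martingale whose Ville test $\zeta$ at level $\gamma$ satisfies*

$$\mathbb Q(\zeta\le t)=r(\alpha,\gamma)\,\mathbb Q(\rho\le t)$$

*for every $t$ and every law $\mathbb Q$ of the data.*

*(b) There is a non-randomized replay test of level $\alpha$ that, for every $j$, rejects by time $\lceil j/\alpha\rceil$ with $\mathbb Q_j$-probability one. In contrast, every Ville test $\zeta$ at level $\gamma$ satisfies*

$$\liminf_{j\to\infty}\ \mathbb Q_j\big(\zeta\le\lceil j/\alpha\rceil\big)\le r(\alpha,\gamma).$$

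Hence $r(\alpha,\gamma)$ is exactly the fraction of power that test martingales can guarantee across horizons and alternatives. Since $r(\alpha,\gamma)<1$, no Ville test at any level below one always rejects as early as the test in (b). To keep 90% of the power of that test at $\alpha=0.05$, a Ville test needs a level of about $0.31$.

The martingale in (a) uses a hidden coin to follow either the test or a decoy. The decoy is built so that, under every null and at every time, it stops exactly $1/\alpha$ times as often as the test. The martingale bets on the coin when a stop occurs.

Part (b) rests on the fact that a bounded supermartingale converges. After a long uneventful history it hardly moves, unless a spike occurs. Under a null with rare spikes, its gains after some spikes must then be paid for by losses after others.

## 6 Illustration: synthetic control in an interactive fixed effects model

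Consider one treated unit and a fixed number $N$ of controls:

$$Y_{it}=\theta_t+\mu_i'\lambda_t+I[i=1,\ t>T_0]\,\tau_t+\varepsilon_{it}.$$

The loadings $\mu_i$ are fixed and the common trend $\theta_t$ is arbitrary. Let $Z_t=(Y_{1t}-Y_{it})_{i=2}^{N+1}$ be the vector of gaps, and let $Z_t(0)$ be its value without treatment. The untreated gaps are exchangeable if the pairs $(\lambda_t,\varepsilon_t)$ are.

### 6.1 A monitor without a training period

Let $\bar Z_t$ and $\widehat\Gamma_t$ be the sample mean and covariance matrix of $Z^t$. In each period, choose weights $\widehat w_t$ in the simplex to minimize $w'\widehat\Gamma_tw$. This is synthetic control with an intercept, fitted to all data under the null, as in Chernozhukov et al. (2021).

Split the pre-treatment period into $q\ge2$ consecutive blocks of equal length, with means $\bar Z^{(1)},\dots,\bar Z^{(q)}$. Put

$$D_t=\widehat w_t'(\bar Z_t-\bar Z_{T_0}),\qquad s_t^2=\frac1{q(q-1)}\sum_{k=1}^q\big\{\widehat w_t'(\bar Z^{(k)}-\bar Z_{T_0})\big\}^2.$$

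With $c$ the $1-\alpha/2$ quantile of Student's $t_{q-1}$ distribution, the monitor is

$$\nu=\inf\{t>T_0:\ D_t>c\,s_t\}.\tag{2}$$

The boundary comes from structural change monitoring (Chu et al., 1996; Horváth et al., 2004). The block standard error follows Ibragimov and Müller (2010).

### 6.2 Validity with and without exchangeability

**Assumption 1.** The process $Z_t(0)$ is strictly stationary and ergodic, with a finite positive definite covariance matrix $\Gamma$. Its centered partial sums $S_t$ obey a functional central limit theorem with long-run covariance $\Omega$, and $\mathbb E\max_{t\le m}\|S_t\|^2\le Cm$ for a constant $C$ and all $m$. The minimizer $w$ of $w'\Gamma w$ over the simplex has $\sigma^2:=w'\Omega w>0$.

This covers the stationary autoregressive factors and errors simulated by van Meer and Koning (2025), under which their tests can over-reject.

We consider dynamic local effects $\tau_t=\delta(t/T_0)/\sqrt{T_0}$, where $\delta$ is continuous on $[1,\infty)$ and has a finite limit. Let $\beta$ be a standard Brownian motion, and let $\chi\ge0$ be independent of it, with $(q-1)\chi^2$ chi-squared on $q-1$ degrees of freedom. For $1\le x\le\infty$, define

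$$\Pi_\delta(x)=\mathbb P\Big(\sup_{1\le y\le x}\big\{\beta(1-1/y)+\Delta(y)/\sigma\big\}>c\chi\Big),\qquad\Delta(y)=\frac1y\int_1^y\delta(u)\,du,$$

where the supremum is over finite $y$.

**Theorem 6.** *Let $\rho$ be the level $\alpha$ replay test of the monitor (2).*

*(a) If the gaps are exchangeable, then $\mathbb P(\rho<\infty)\le\alpha$ for every $T_0$.*

*(b) Under Assumption 1, as $T_0\to\infty$ with $N$, $q$ and $\delta$ fixed, $\mathbb P(\rho=\nu)\to1$. Moreover, $\mathbb P(\rho\le xT_0)\to\Pi_\delta(x)$ for finite $x>1$, and $\mathbb P(\rho<\infty)\to\Pi_\delta(\infty)$. Without a treatment effect, the last limit equals $\alpha$.*

The limiting power is that of the same monitor with the population weights $w$ known. The proof also gives (b) for the single check of Proposition 1, provided that $B\to\infty$.

Studentized permutation tests combine finite-sample validity with asymptotic robustness at a fixed sample size (Chung and Romano, 2013). Theorem 6 does so over an unbounded horizon. Self-normalized sequential methods, such as those of Kutta and Shao (2026), are natural candidates for other monitors.

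## 7 Discussion

Real-time testing of exchangeability does not require ranks, a training sample or a martingale. Any pre-specified monitor can be validated by replaying it on shuffled data. Requiring a single test martingale can cost almost half the power, and need never cost more.

The results have limits. The monitor must be a rule that can be rerun, so a treatment date chosen by unrecorded judgment is not covered. A replay only vetoes alarms, and it cannot make a badly calibrated monitor powerful. The null is sharp, and a zero average of heterogeneous effects is a different hypothesis. Finally, Theorem 5(b) concerns a transient effect and a deadline. It does not say how much martingales lose against a permanent shift.

## A Proofs

### A.1 Proof of Theorem 1

For finite $t\le T$, let $\mathcal E_t$ be the $\sigma$-field of events that are determined by $Z^T$ and invariant under permutations of its first $t$ entries. These $\sigma$-fields decrease in $t$, and $a_t$ is $\mathcal E_t$-measurable.

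Let $E\in\mathcal E_t$. By the independence of $U$ and exchangeability, every permutation $\pi$ of $\{1,\dots,t\}$ satisfies

$$\mathbb P(\{\nu\le t\}\cap E)=\mathbb E\big[\phi_t(Z^t)I_E\big]=\mathbb E\big[\phi_t(Z_{\pi(1)},\dots,Z_{\pi(t)})I_E\big].$$

Averaging over $\pi$ gives

$$\mathbb P(\nu\le t\mid\mathcal E_t)=a_t.\tag{3}$$

Now let $T$ be finite. Put $L=\max\{t\le T:a_t\le\alpha\}$, with $L=0$ if this set is empty. For $t\ge1$,

$$\{L=t\}=\{a_t\le\alpha\}\cap\bigcap_{s=t+1}^T\{a_s>\alpha\}\in\mathcal E_t.$$

Some $\mathfrak p_t$ with $t\le T$ is at most $\alpha$ if and only if $\nu\le L$. By (3),

$$\mathbb P(\nu\le L)=\sum_{t=1}^T\mathbb P(\nu\le t,\ L=t)=\sum_{t=1}^T\mathbb E\big[a_tI[L=t]\big]\le\alpha.$$

The case $T=\infty$ follows by taking the increasing union over finite horizons. ∎

### A.2 Proof of Theorem 2

(a) If $a_t\le\alpha$ on every $G_t$, the rule never rejects before the replay test, so Theorem 1 applies. Conversely, take $z^t\in G_t$ and let $Z^t$ be a uniformly random ordering of $z^t$. This law is exchangeable and concentrated on $G_t$. Under it, the rule rejects by time $t$ exactly when $\nu\le t$, which has probability $a_t(z^t)$. Hence $a_t(z^t)\le\alpha$.

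(b) Apply (a) with $G_t$ the set of all sequences of length $t$.

(c) We compare sampling with and without replacement, as in Diaconis and Freedman (1980). The delayed monitor stops by time $t$ exactly when $\nu\le k:=\lfloor\sqrt{\eta t}\rfloor$.

Fix $z^t$ and draw $k$ independent uniform indices from $\{1,\dots,t\}$. The selected values are i.i.d., so $\nu$ stops on them with probability at most $\alpha$. The indices are distinct with probability at least $1-k^2/(2t)\ge1-\eta/2$. Given this event, they are distributed as the first $k$ entries of a uniform permutation. The delayed monitor therefore satisfies $(1-\eta/2)\,a_t(z^t)\le\alpha$. ∎

### A.3 Proofs of Proposition 1 and Corollary 1

For Proposition 1, put $p=a_\nu$ if there is an alarm. Otherwise put $p=1$ and $K=B$. In both cases, $K$ is $\mathrm{Binomial}(B,p)$ given $p$. By Theorem 1, $p$ is stochastically at least as large as a uniform variable $V$. Thus $K$ is stochastically at least as large as a $\mathrm{Binomial}(B,V)$ variable, which is uniform on $\{0,\dots,B\}$. This gives the claim.

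For Corollary 1, let $\nu^0$ be the earliest alarm among the unaffected series, with replay probability $a_t^0$. Since $\nu^0\ge\min_k\nu_k$ on every data sequence, $a_t^0\le a_t$. A false flag at time $t$ therefore implies $\nu^0\le t$ and $a_t^0\le\alpha$. Apply Theorem 1 to the unaffected series. ∎

### A.4 Proof of Theorem 3

Work under $P^\infty$, with $T=\infty$. For $t\ge k$, equation (3) gives

$$P^\infty(\nu\le k\mid\mathcal E_t)\le a_t\le P^\infty(\nu<\infty\mid\mathcal E_t).$$

Both bounds are reverse martingales, and $\bigcap_t\mathcal E_t$ is trivial by the Hewitt–Savage zero-one law. They converge almost surely to $P^\infty(\nu\le k)$ and $P^\infty(\nu<\infty)$. Letting $k\to\infty$ gives the limit of $a_t$ under $P^\infty$, and absolute continuity transfers it to $\mathbb Q$.

If the limit is below $\alpha$, then $a_t\le\alpha$ for all large $t$. Every alarm is therefore eventually confirmed. ∎

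### A.5 Proof of Theorem 4

Write $T=T_n$ and work under $P^\infty$. We may assume that $\psi$ has mean zero. Let $\bar h_n=\mathbb E[h(\mathbb B_n)\mid\mathcal E_T]$ be the average of $h(\mathbb B_n)$ over permutations. By (3) and bounded convergence,

$$\mathbb E|a_T-\bar h_n|\le\mathbb E\big|I[\nu_n\le T]-h(\mathbb B_n)\big|\to0.$$

Let $\mathbb B_n^\pi$ be the contrast process after an independent uniform permutation $\pi$. It has the same law as $\mathbb B_n$, so the pair is tight by Donsker's theorem. Given $\pi$, both processes are $T^{-1/2}$ times sums of the i.i.d. vectors $\psi(Z_t)$ with bounded weights. The conditional covariance of $\mathbb B_n(u)$ and $\mathbb B_n^\pi(v)$ is

$$\mathrm{Var}(\psi)\Big(\frac{\#\{t\le vT:\pi(t)\le uT\}}{T}-\frac{\lfloor uT\rfloor\lfloor vT\rfloor}{T^2}\Big).$$

The count is hypergeometric, so this tends to zero in probability. By Lindeberg's theorem, $(\mathbb B_n,\mathbb B_n^\pi)$ converges to two independent copies of $\mathbb B$.

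Consequently $\mathbb E\bar h_n\to\mathbb Eh(\mathbb B)$ and

$$\mathbb E\bar h_n^2=\mathbb E\big[h(\mathbb B_n)h(\mathbb B_n^\pi)\big]\to\{\mathbb Eh(\mathbb B)\}^2.$$

Thus $a_T\to\mathbb Eh(\mathbb B)<\alpha$ in probability. By contiguity, $\mathbb Q_n(a_T>\alpha)\to0$. The claim follows because $\{\nu_n\le T<\rho_n\}\subseteq\{a_T>\alpha\}$. ∎

### A.6 Proof of Theorem 5(a)

**Step 1: The decoy.** Let $a_t$ be the replay probability of $\rho$. Let $b_t(z^t)$ be the probability that $\rho<t$ on a uniformly random ordering of $z^t$. By Theorem 2(b), $b_t\le a_t\le\alpha$.

Define a randomized monitor $\rho'$ as follows. If it has not yet stopped, it stops at time $t$ with probability

$$\frac{a_t-b_t}{\alpha-b_t}\in[0,1],$$

where $0/0=0$. This probability is a symmetric function of $Z^t$. (A similar recursive thinning is used in online allocation; see Alaei, 2014.)

We claim that $\mathbb P(\rho'\le t)=a_t(z^t)/\alpha$ on a uniformly random ordering of any $z^t$. This is trivial for $t=0$, with $a_0=0$. Suppose that it holds for $t-1$. Conditioning on the entry placed last gives $\mathbb P(\rho'<t)=b_t/\alpha$. Hence

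$$\mathbb P(\rho'=t)=\Big(1-\frac{b_t}\alpha\Big)\frac{a_t-b_t}{\alpha-b_t}=\frac{a_t-b_t}\alpha,$$

which proves the claim. An exchangeable law is a mixture of uniformly random orderings. Under every such law, therefore,

$$\mathbb P(\rho'=t)=\mathbb P(\rho=t)/\alpha.\tag{4}$$

**Step 2: The martingale.** Let $C$ be an independent Bernoulli variable with mean $r=r(\alpha,\gamma)$. Put $\kappa=\rho$ if $C=1$, and $\kappa=\rho'$ otherwise. Define $W_t=1$ for $t<\kappa$, and $W_t=C/\gamma$ for $t\ge\kappa$. By (4) and the definition of $r$,

$$\mathbb P(\kappa=t)=\Big(r+\frac{1-r}\alpha\Big)\mathbb P(\rho=t)=\frac r\gamma\,\mathbb P(\rho=t)=\frac1\gamma\,\mathbb P(\kappa=t,\ C=1).$$

Thus $\mathbb E\big[(W_t-W_{t-1})I[\kappa\ge t]\big]=0$. The event $\{\kappa\ge t\}$ is an atom of $\sigma(W_0,\dots,W_{t-1})$, and $W_t=W_{t-1}$ outside it. So $W$ is a martingale in its own filtration under every exchangeable law.

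Its Ville test rejects at time $\rho$ if $C=1$, and never otherwise. ∎

### A.7 Proof of Theorem 5(b)

Write $d_j=\lceil j/\alpha\rceil$. Let $J$ be the first time with $Z_t>1$, and take the monitor $\nu=\lceil J/\alpha\rceil$. Under $\mathbb Q_j$ it raises an alarm at $t=d_j$. A shuffle of $Z^t$ raises an alarm by time $t$ exactly when the single spike lands in a position at most $\alpha t$. Hence $a_t=\lfloor\alpha t\rfloor/t\le\alpha$, and the replay test rejects at $d_j$.

We prove the bound for Ville tests in four steps. Let $\mathbb P_p$ be the i.i.d. law of $Z_t=\varepsilon_t+\xi_t$, where the $\xi_t$ are independent Bernoulli$(p)$ variables. Write $\mathbb E_p$ for expectation under $\mathbb P_p$, and $\mathbb E^j$ for expectation under $\mathbb Q_j$. Note that $\mathbb Q_j$ and $\mathbb P_0$ agree on $\mathcal F_{j-1}$.

**Step 1: A bounded supermartingale.** Put $V_t=\min\{1,\gamma W_{t\wedge\zeta}\}$. Under every $\mathbb P_p$, this is a $[0,1]$-valued supermartingale in the filtration of $W$, with $V_0\le\gamma$. On the event $A_j=\{\zeta\le d_j\}$, we have $V_t=1$ for all $t\ge d_j$.

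Fix $\eta\in(0,1/2)$. As $V$ converges under $\mathbb P_0$, we can choose $s$ with

$$\mathbb E_0\sup_{t\ge s}|V_t-V_s|\le\eta^2.\tag{5}$$

Take an integer $M>s$ and put $H=\lceil M/\alpha\rceil$. Let $R$ be the event that $|V_t-V_s|>\eta$ for some $s<t\le M$. By (5) and Markov's inequality, $\mathbb P_0(R)\le\eta$. Define the stopping time $\kappa$ to be $H$ on $R$ and $M$ otherwise. Put

$$g=\frac1{V_s+\alpha(1-V_s)},\qquad X=g\,(V_\kappa-V_s).$$

Then $0<g\le1/\alpha$ and $|X|\le1/\alpha$. Since $g$ is known at time $s$, optional stopping gives $\mathbb E_pX\le0$ for every $p$.

**Step 2: A null with rare spikes.** Take $p=\eta/H$. The variable $X$ is $\mathcal F_H$-measurable, and the probability of two or more spikes by time $H$ is at most $\eta^2/2$. Splitting by the number of spikes gives

$$0\ge(1-p)^H\,\mathbb E_0X+p(1-p)^{H-1}\sum_{j=1}^H\mathbb E^jX-\frac{\eta^2}{2\alpha}.$$

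Here $\mathbb Q_j$ is defined by the same formula for $j\le T_0$. By (5), $|\mathbb E_0X|\le\eta^2/\alpha$. Also $(1-p)^{H-1}\ge1-\eta\ge1/2$. Therefore

$$\sum_{j=1}^H\mathbb E^jX\le\frac{3\eta H}\alpha.\tag{6}$$

**Step 3: Bounding the summands from below.** For $j\le s$ we use $\mathbb E^jX\ge-1/\alpha$.

For $M<j\le H$, we have $\mathbb Q_j(R)=\mathbb P_0(R)\le\eta$, and $|X|\le\eta/\alpha$ outside $R$. Hence $\mathbb E^jX\ge-2\eta/\alpha$.

For $s<j\le M$, we have

$$V_\kappa-V_s\ge(1-V_s)\,I_{A_j}\,I[j\le\alpha M]-V_s\,I_{A_j^c}-\eta.\tag{7}$$

To verify (7), consider three cases.

- On $A_j^c$, it follows from $V_\kappa\ge0$.
- On $A_j$ with $j\le\alpha M$, we have $d_j\le M\le\kappa$, so $V_\kappa=1$.
- On $A_j$ with $j>\alpha M$, either $R$ occurs, so that $\kappa=H\ge d_j$ and $V_\kappa=1$, or $V_\kappa-V_s\ge-\eta$.

For $j>s$, define

$$x_j=\mathbb E^j\big[g(1-V_s)I_{A_j}\big],\qquad y_j=\mathbb E^j\big[gV_sI_{A_j^c}\big],$$

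and put $x_j=y_j=0$ for $j\le s$. These numbers do not depend on $M$. Inserting the three lower bounds into (6) gives

$$\sum_{j\le\alpha M}x_j-\sum_{j\le M}y_j\le\frac{5\eta H+s}\alpha.\tag{8}$$

**Step 4: Comparing horizons.** The function $f(v)=v/\{v+\alpha(1-v)\}$ is concave and increasing on $[0,1]$, and $f(\gamma)=r(\alpha,\gamma)=:r$. For $j>s$, the choice of $g$, Jensen's inequality and $\mathbb E_0V_s\le\gamma$ give

$$\alpha x_j-y_j=\mathbb Q_j(A_j)-\mathbb E_0f(V_s)\ge\mathbb Q_j(A_j)-r.$$

For real $u>0$, let $\bar x(u)=u^{-1}\sum_{j\le u}x_j$, which lies in $[0,1/\alpha]$. Eliminating $y_j$ from (8) and dividing by $M$ yields

$$\frac1M\sum_{s<j\le M}\big(\mathbb Q_j(A_j)-r\big)\le\frac{5\eta H+s}{\alpha M}+\alpha\big\{\bar x(M)-\bar x(\alpha M)\big\}.$$

The term in braces has limit inferior at most zero as $M\to\infty$. Otherwise, since $\bar x(\alpha M)-\bar x(\lfloor\alpha M\rfloor)\to0$, there would be a $b>0$ with $\bar x(M)\ge\bar x(\lfloor\alpha M\rfloor)+b$ for all large $M$. Iterating this inequality would make $\bar x$ unbounded.

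Letting $M\to\infty$ along a suitable subsequence, we conclude that

$$\liminf_{j\to\infty}\mathbb Q_j(A_j)\le r+5\eta/\alpha^2.$$

As $\eta$ was arbitrary, the result follows. ∎

### A.8 Proof of Theorem 6

Part (a) is Theorem 1. For part (b), write $n=T_0$.

We use the following case of Billingsley (1968, Theorem 24.1). Suppose that the numbers $x_{n1},\dots,x_{nk_n}$ have sum zero, sum of squares tending to one, and maximum modulus tending to zero. Then the partial sum process of a uniformly random ordering of them, with time rescaled to $[0,1]$, converges to a standard Brownian bridge.

**Step 1: The weights.** By the ergodic theorem, the first and second sample moments of $Z_t(0)$ converge almost surely. On this event, $\max_{s\le t}\|Z_s(0)\|^2/t\to0$. Since $\sup_t|\tau_t|=O(n^{-1/2})$, it follows that $\sup_{t\ge n}\|\widehat\Gamma_t-\Gamma\|\to0$. As $\Gamma$ is positive definite, $w$ is the unique minimizer of $w'\Gamma w$ on the compact simplex. Hence $\sup_{t\ge n}\|\widehat w_t-w\|\to0$ almost surely.

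**Step 2: The monitor.** Because $\delta$ is uniformly continuous, uniformly in $t\ge n$,

$$\sqrt n\,(\bar Z_t-\bar Z_n)=\sqrt n\,\Big(\frac{S_t}t-\frac{S_n}n\Big)+\Delta(t/n)\,\mathbf 1+o(1).$$

For an integer $K\ge1$, splitting $t\ge Kn$ into dyadic ranges gives

$$\mathbb E\sup_{t\ge Kn}\frac{n\|S_t\|^2}{t^2}\le\sum_{k\ge0}\frac{n\,C\,2^{k+1}Kn}{(2^kKn)^2}=\frac{4C}K.$$

The functional central limit theorem for $\sqrt n\,S_t/t$ therefore extends from compact ranges of $t/n$ to all of $[1,\infty)$. Using Step 1 and $w'\mathbf 1=1$, we obtain jointly, in the supremum norm over $y\ge1$,

$$\sqrt n\,D_{\lfloor yn\rfloor}\Rightarrow\sigma\{\mathbb W(y)/y-\mathbb W(1)\}+\Delta(y),\qquad\sqrt n\,s_{\lfloor yn\rfloor}\Rightarrow\sigma\chi.$$

Here $\mathbb W$ is a standard Brownian motion, and

$$\chi^2=\frac1{q(q-1)}\sum_{k=1}^q\Big[q\big\{\mathbb W(\tfrac kq)-\mathbb W(\tfrac{k-1}q)\big\}-\mathbb W(1)\Big]^2.$$

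This $\chi$ has the law stated in Section 6.2. It depends only on the bridge of $\mathbb W$ on $[0,1]$, so it is independent of the process $\mathbb W(y)/y-\mathbb W(1)$, $y\ge1$. That process has covariance $1-1/\min(y,y')$, and can be written as $\beta(1-1/y)$.

Since $c>0$ and $\chi$ has a density, the limit of $\sup_{n\le t\le xn}\sqrt n\,(D_t-cs_t)$ has no atom at zero, also for $x=\infty$. Therefore

$$\mathbb P(\nu\le xn)\to\Pi_\delta(x),\qquad\mathbb P(\nu<\infty)\to\Pi_\delta(\infty).\tag{9}$$

By the reflection principle, $\Pi_0(x)=\mathbb P\big(\sqrt{1-1/x}\;|t_{q-1}|>c\big)$. This is below $\alpha$ for finite $x$, and equals $\alpha$ for $x=\infty$.

**Step 3: The replay.** Fix a finite $x>1$ and a realization in the almost sure event of Step 1. Take any $t_n\in(n,xn]$, and pass to a subsequence along which $t_n/n\to y\in[1,x]$. Let $Z_1^*,\dots,Z_{t_n}^*$ be a uniformly random ordering of $Z^{t_n}$.

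By Step 1, Billingsley's theorem applies to every fixed non-zero linear combination of the centered gaps, after scaling. Applied to each coordinate, it shows that the centered partial sums are uniformly $O_P(\sqrt n)$. Applied to $w$, it shows that the process $n^{-1/2}\sum_{s\le un}w'(Z_s^*-\bar Z_{t_n})$ converges to

$$\sqrt{w'\Gamma w}\,\big\{\mathbb W(u)-u\,\mathbb W(y)/y\big\},\qquad0\le u\le y.\tag{10}$$

Next we control the weights that are refitted during the replay. Let $m_s$ be the product of two coordinates of $Z_s$, with average $\bar m$ over $s\le t_n$. The running averages $\bar m_t^*$ of the shuffled values form a reverse martingale. Doob's inequality gives

$$\mathbb E\max_{n\le t\le t_n}(\bar m_t^*-\bar m)^2\le\frac4n\cdot\frac1{t_n}\sum_{s\le t_n}m_s^2\le4\,\frac{\max_{s\le t_n}|m_s|}n\cdot\frac1{t_n}\sum_{s\le t_n}|m_s|\to0.$$

The shuffled covariance matrices therefore converge to $\Gamma$, uniformly over $n\le t\le t_n$ in probability. The shuffled weights converge to $w$ in the same sense.

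We can now repeat Step 2 on the shuffled data, up to time $t_n$. The linear term in (10) cancels from both $D_t$ and $s_t$, and the scale factor cancels from the event $\{D_t>cs_t\}$. Hence $a_{t_n}\to\Pi_0(y)$. As the sequence $t_n$ was arbitrary, almost surely

$$\limsup_{n\to\infty}\ \max_{n<t\le xn}a_t\le\Pi_0(x)<\alpha.\tag{11}$$

**Step 4: Conclusion.** By (11), with probability tending to one, any alarm up to time $xn$ is confirmed immediately. Because the inequality in (11) is strict, the same holds for the check of Proposition 1 when $B\to\infty$. By (9),

$$\limsup_{n\to\infty}\mathbb P(\rho\ne\nu)\le\Pi_\delta(\infty)-\Pi_\delta(x).$$

The right-hand side tends to zero as $x\to\infty$. Thus $\mathbb P(\rho=\nu)\to1$, and the remaining claims follow from (9). ∎
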